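# A Quadratic Memory Threshold for Finite-Precision Search in the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider randomized algorithms that learn about an $n$-city Traveling Salesman Problem only by asking for differences in length between tours, or between other sets of links of bounded degree. Each answer is rounded to $\beta\ge 5\log_2 n$ significant bits, and computation between questions is free. Let $\sigma\ge1$ and $\tau>0$ satisfy $\sigma+2\tau<2$, and let $n$ be large. We prove that every such algorithm with $n^\sigma$ bits of memory and $2^{n^\tau}$ questions finds an optimal tour with probability at most $2^{-n^\tau}$ on some metric instance with $O(\beta n^3)$-bit distances. Conversely, for integer distances of polynomial bit length, $O(n^2\log n)$ bits and $O(n^4\log n)$ questions suffice.

## I. Introduction

This paper asks how much a search algorithm must remember in order to find an optimal traveling salesman tour after examining few solutions. Weiner, Savage and Bagchi [1] proved that a fixed neighborhood structure whose local optima are all optimal has neighborhoods of size at least about $((n-2)/2)!$. Their theorem measures the cost of *guaranteeing* optimality by one descent. It leaves open the cost of *finding* an optimal tour by the method they describe as the practical one, in which small neighborhoods are searched from many random starts. Nor does it apply to algorithms that move uphill, change their neighborhoods as they run, or keep several tours.

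We treat these methods together, allowing an algorithm to evaluate any change to any tour in floating point. We find a threshold at $n^2$ bits of memory.

* With $n^{2-\varepsilon}$ bits, where $0<\varepsilon\le1$, an algorithm needs $2^{n^{\varepsilon/2-o(1)}}$ evaluations in the worst case to have any appreciable chance of finding an optimal tour (Theorem 3). This covers restarts, simulated annealing, and tabu search or genetic algorithms holding up to $n^{1-\varepsilon}$ tours, whatever their neighborhoods. It uses no complexity assumption. The hard distances are integers longer than the precision of the evaluations.
* With $O(n^2\log n)$ bits, polynomially many evaluations suffice for distances of polynomial bit length (Theorem 1). The algorithm chiefly remembers a table of link frequencies. As in [1], only the solutions examined are counted, and the work between evaluations may be exponential.

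Papadimitriou and Steiglitz extended [1] to neighborhoods searchable in polynomial time, assuming P ≠ NP [2], and gave instances with many poor local optima for $k$-changes [3]. Memory-restricted models of search heuristics were introduced by Droste, Jansen and Wegener [4]. With unlimited memory, Cohen-Addad et al. [6], building on [5], showed that $O(n^3\log^3 n)$ comparisons of tours suffice. A superpolynomial lower bound for all search methods must therefore restrict a resource such as memory, and we know of no earlier bound of this kind for the TSP.

The closest lower bounds concern convex optimization and feasibility problems with limited memory [7, 8, 9]. Our recursion over nested levels follows the plan of Blanchard [8]. Those results use gradient or separation oracles. Our oracle evaluates a single linear function and allows distances to be inspected one at a time. The main new step is a graph on which every informative evaluation amounts to a comparison of two codewords.

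Section II defines the model, and section III proves the upper bound. Section IV constructs the graph, which section V uses to prove the lower bound.

## II. The TSP and Search Algorithms with Memory

Let $E$ be the set of the $d=\binom n2$ links. The parameter $x$ gives each link a positive integer length. We identify a tour $s$ with its incidence vector, so that its cost is $c(s)=s\cdot x$. Logarithms are to base 2, and $\mathbf 1[\cdot]$ denotes an indicator.

Fix a constant $\Delta\ge4$ and an integer $\beta\ge5\log n$. Let $\mathrm{fl}(r)$ be the number nearest to $r$ of the form $j2^e$, with $j,e$ integers and $|j|\le2^\beta$. Ties are broken by a fixed rule. Then $|\mathrm{fl}(r)-r|\le2^{-\beta}|r|$. Moreover, if $r_0$ has this form, then

$$|r-r_0|<2^{-\beta-1}|r_0|\quad\text{implies}\quad \mathrm{fl}(r)=r_0. \tag{1}$$

**Definition:** A *probe* is a vector $z\in\{-1,0,1\}^E$ with at most $\Delta$ nonzero entries on the links at any one city. Its *answer* is $\mathrm{fl}(z\cdot x)$.

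A single link is a probe, and so is the difference of two tours or of two paths. The answer always has the correct sign, so exact comparisons are included.

**Definition:** A *search algorithm with $S$ bits and $T$ probes* has a state in $\{0,1\}^S$, initially zero, and free access to a random string $\omega$. At each of $T$ steps it chooses a probe as a function of $\omega$, the step number and the state. The next state is a function of these and the answer. Finally it outputs a tour, as a function of $\omega$ and the state. All these functions are arbitrary.

Neighborhood search with restarts stores the current tour, the best neighbor, the best tour so far and a place in the neighborhood. This takes $O(n\log n)$ bits for any neighborhood structure. The same holds for simulated annealing that accepts or rejects on the basis of the rounded difference. Each further tour held costs $O(n\log n)$ bits. Since the best tour examined can be kept at that price, a lower bound for outputting an optimal tour is also one for examining it.

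The model is strong enough to solve the assignment problem with polynomially many probes and $O(n\log n)$ bits. One runs the shortest augmenting path method, storing a matching and a tree of paths, and compares paths instead of numerical labels. Yet the exact neighborhoods of that problem are also of factorial size. Our lower bound thus separates two problems that the measure of [1] does not.

The model excludes exact arithmetic on long distances. If the distances had at most $\beta$ bits, with $\beta$ polynomial in $n$, probes would read the input exactly. A superpolynomial lower bound would then separate NP from logarithmic space. Also, no factorial bound is possible here, because divide and conquer [13] uses $4^nn^{O(\log n)}$ comparisons of paths and $O(n\log n)$ bits.

## III. A Theorem Concerning Sufficient Memory

Write $\mathrm{gap}(s)$ for $c(s)$ minus the optimal cost. We first show that a set of good tours can be remembered, with a small loss, as one table of link counts.

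**Definition:** A *frame* of a nonempty set $Y$ of tours is a basis $b_1,\dots,b_j\in Y$ of the linear span of $Y$ whose parallelepiped has the greatest $j$-dimensional volume. We fix one frame for each $Y$ and put $y(Y)=b_1+\dots+b_j$. For a vector $y$, let $C(y)$ be the set of tours $s$ such that $y-s$ is a nonnegative combination of tours.

A frame is a barycentric spanner in the sense of [14]. By Cramer's rule, each $s\in Y$ equals $\sum\alpha_ib_i$ with all $|\alpha_i|\le1$. Since every tour has $n$ links, $\sum\alpha_i=1$.

**Lemma 1:** $Y\subseteq C(y(Y))$, and every tour in $C(y(Y))$ has gap at most $d\cdot\max_{s\in Y}\mathrm{gap}(s)$.

**Proof:** If $s\in Y$, then $y(Y)-s=\sum(1-\alpha_i)b_i$, which is a nonnegative combination. Now suppose $y(Y)=s+\sum_u\lambda_uu$, where the $u$ are tours and $\lambda_u\ge0$. Counting links gives $1+\sum\lambda_u=j$. Hence

$$\mathrm{gap}(s)\le \mathrm{gap}(s)+\sum_u\lambda_u\,\mathrm{gap}(u)=\sum_i\mathrm{gap}(b_i),$$

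and $j\le d$. QED

**Theorem 1:** Let $n\ge32$. A deterministic search algorithm with $O(n^2\log n+\log B)$ bits and $O(n^4\log n)$ probes finds an optimal tour whenever the distances have at most $B$ bits. All its probes are differences of two tours.

**Proof:** The algorithm works in rounds. Between rounds it stores a table $y$ such that $C=C(y)$ contains every optimal tour. Initially $y=y(Y)$ with $Y$ the set of all tours. Let $\rho$ be the largest gap in $C$, and put $\eta=n^{-5}$.

Let $b_1,\dots,b_j$ be the frame of $C$, which can be recomputed from $y$ at every step. Put $\delta_i=c(b_i)-c(b_1)$, so that $|\delta_i|\le\rho$. The algorithm probes each $b_i-b_1$ in turn. If all answers are zero, all tours in $C$ have the same cost, and it outputs $b_1$. Otherwise it retains the exponent of the least power of two $\mu$ with $\mu\ge2\max_i|\mathrm{fl}(\delta_i)|$. Then $|\delta_i|\le\mu\le8\rho$.

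It repeats the probes, and stores the multiple $a_i$ of $\eta\mu$ nearest to $\mathrm{fl}(\delta_i)$. Each takes $O(\log n)$ bits, and $|a_i-\delta_i|\le2\eta\mu$. For a tour $s=\sum\alpha_ib_i$ in $C$, the estimate $\sum\alpha_ia_i$ therefore differs from $c(s)-c(b_1)$ by at most $\theta=2d\eta\mu$.

Let $Y$ consist of the tours in $C$ whose estimates are within $2\theta$ of the smallest estimate. Then $Y$ contains every optimal tour, and its gaps are at most $4\theta\le64d\eta\rho$. The algorithm replaces $y$ by $y(Y)$. By Lemma 1 the new set $C$ contains every optimal tour, and its largest gap is at most $64d^2\eta\rho\le\rho/2$.

We bound the number of rounds by an argument of Goemans and Radzik [15]. Suppose $N$ rounds have positive values $\rho_1,\dots,\rho_N$. Each is at most half the preceding one, so their $2^N$ subset sums are distinct. Each $\rho_i$ equals $z_i\cdot x$ for some $z_i\in\{-1,0,1\}^E$, so there are at most $(2N+1)^d$ such sums. Thus $N=O(d\log d)$.

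A round uses at most $2d$ probes. The memory holds $y$, whose entries are at most $d$, together with the $a_i$, one exponent and a counter. QED

## IV. Rigid Graphs

To defeat an algorithm with nearly $n^2$ bits, we must hide information on nearly $n^2$ links. We must also prevent it from reading those links one at a time. We shall make the links the symbols of a code.

Call the elements of $\{0,1\}^m$ *messages*. Given functions $f_1,\dots,f_k$ from messages to $\{0,1\}^{2\kappa}$, call a pair $(i,u)$ with $1\le i\le k$ and $u\in\{0,1\}^{2\kappa}$ a *symbol*. Put

$$h=2^\kappa,\qquad \Gamma(w)=\{(i,f_i(w)):1\le i\le k\},\qquad \Gamma(U)=\bigcup_{w\in U}\Gamma(w).$$

Our circuits have gates with two operands, and their *wires* are the inputs and the gate outputs. The next two lemmas adapt known constructions and are proved in the appendix.

**Lemma 2:** Let $m\le n$ and $2\le R\le n^3$. There are functions $f_1,\dots,f_k$, with $k$ even, $k\le m\,n^{o(1)}$ and $h\le\sqrt R\,n^{o(1)}$, such that

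$$|\Gamma(U)|\ge\tfrac{15}{16}k|U|\quad\text{for every set $U$ of at most $R$ messages.} \tag{2}$$

One circuit with $m\,n^{o(1)}$ gates computes all of them.

For each $i$, a *row wire* tests whether the first half of $f_i(w)$ has a given value. A *column wire* does the same for the second half.

**Lemma 3:** Take a circuit with input $w$ and $N$ wires, including $h$ row wires and $h$ column wires for each $i$, all distinct. If $n$ exceeds a suitable constant times $N$, there is a graph $G$ on the $n$ cities with distinct *marked* links $e_v$, one for each wire $v$, and $e_a$, one for each symbol $a$, having these properties.

1. Every tour in $G$ has a message $w$ such that it contains $e_v$ exactly when $v(w)=1$, and $e_a$ exactly when $a\in\Gamma(w)$.
2. Every message belongs to some tour in $G$.
3. For each $i$, there is a set of $h$ cities meeting all the links $e_{(i,u)}$.

**Definition:** An *identity* is a vector $\lambda\in\{-1,0,1\}^E$, supported on marked links, for which $\lambda\cdot s$ is the same for all tours $s$ in $G$. A probe $z$ is *admissible* if $\lambda\cdot z=0$ for every identity $\lambda$. The graph is *rigid* if for every admissible $z$ there are messages $w,w'$ with

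$$z(e_a)=\mathbf 1[a\in\Gamma(w)]-\mathbf 1[a\in\Gamma(w')]\quad\text{for all symbols }a. \tag{3}$$

Write $z(v)$ for $z(e_v)$. For admissible $z$, the identities give three rules. Wires computing the same function of $w$ have the same value of $z$. If a wire is the sum of other distinct wires, then $z$ obeys the same equation. If distinct wires have a constant sum, then their values of $z$ sum to zero.

A *block* is a subcircuit with designated input wires $\alpha_1,\alpha_2,\dots$, each of which is an operand of one of its gates. We *reinforce* a block as follows. For each input $\alpha_j$ and each gate of the block, with operands $v,v'$, we add a separate wire for each of the 256 Boolean functions of $(\alpha_j,v,v')$. The added wires are not counted as part of the block.

**Lemma 4:** If $z$ is admissible, then for each reinforced block there are two assignments $u,u'$ to its inputs such that $z(v)=v(u)-v(u')$ for every wire $v$ of the block.

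**Proof:** Fix an input $\alpha_j$ and a gate with operands $v,v'$. For $\theta\in\{0,1\}^3$, let $\mu(\theta)$ be the value of $z$ on the wire testing $(\alpha_j,v,v')=\theta$. The eight integers $\mu(\theta)$ sum to zero. For each $F\subseteq\{0,1\}^3$, the value of $z$ on the wire testing $(\alpha_j,v,v')\in F$ is $\sum_{\theta\in F}\mu(\theta)$.

Taking for $F$ the set on which $\mu$ is positive shows that the positive values sum to at most 1. So there are points $\theta,\theta'$, possibly equal, such that $z$ has the value

$$\phi(\theta)-\phi(\theta') \tag{4}$$

on every wire computing a function $\phi(\alpha_j,v,v')$. This includes $\alpha_j$, the two operands and the gate output.

Suppose first that $z$ vanishes on all inputs of the block. If it vanishes on the operands of a gate, then (4) forces $\theta=\theta'$, so it vanishes on the output. By induction it vanishes on the block, and we take $u=u'$.

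Otherwise, after negating $z$ if necessary, $z(\alpha_j)=1$ for some $j$. Use this $j$ at every gate. By (4), $\theta$ begins with 1 and $\theta'$ with 0. For each wire $v$ of the block, define

$$v^+=z(\alpha_j\wedge v),\qquad v^-=-z(\neg\alpha_j\wedge v).$$

These are well defined, because wires computing the same function have the same value of $z$. At a gate with operands $v,v'$ and output $v\circ v'$, formula (4) gives

$$v^+=\theta_2,\qquad (v')^+=\theta_3,\qquad (v\circ v')^+=\theta_2\circ\theta_3.$$

The same holds for the values $v^-$, with $\theta'$ in place of $\theta$. Thus the values $v^+$ are an evaluation of the block on some input $u$, and the values $v^-$ are an evaluation on some $u'$. Formula (4) also gives $z(v)=v^+-v^-$. QED

**Theorem 2:** For the functions of Lemma 2, a rigid graph with the properties of Lemma 3 exists on $n$ cities, provided that $(m^2+m\sqrt R)\,n^{o(1)}\le n$.

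**Proof:** We build the circuit from $k+1$ reinforced blocks. Block 0 has input $w$. It computes the bits of every $f_i(w)$ on distinct wires, and all products of two bits of the same $f_i(w)$.

For $1\le i\le k$, block $i$ has as its input the $2\kappa$ wires carrying $u=f_i(w)$. It computes the products of two bits of $u$ again, and the row and column wires. Regarding $u$ as an element of the field with $h^2$ elements, in a basis over $\mathbb F_2$, it also computes the bits of $u^j$ for $0\le j\le\Delta h+1$, with $0^0=1$.

After reinforcement, block 0 accounts for $m^2n^{o(1)}$ wires and each other block for $O(h\kappa^3)$. The total is $(m^2+m\sqrt R)n^{o(1)}$. Let $G$ be given by Lemma 3.

Let $z$ be admissible. Lemma 4, applied to block 0, gives messages $w,w'$. Fix $i$, and put $f=f_i(w)$ and $f'=f_i(w')$. Lemma 4, applied to block $i$, gives words $u,u'$. The bits and their products appear in both blocks, so for all positions $p,q$, equal or not,

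$$u_pu_q-u'_pu'_q=f_pf_q-f'_pf'_q.$$

Taking $p=q$ gives $u-u'=f-f'$ as integer vectors. If $f=f'$, then $u=u'$. Otherwise, by symmetry, suppose $f_p=1$ and $f'_p=0$. Then $u_p=1$ and $u'_p=0$, so the equations give $u=f$ and then $u'=f'$. In both cases,

$$z(v)=v(f)-v(f')\quad\text{for every wire $v$ of block } i. \tag{5}$$

For each word $r\in\{0,1\}^{2\kappa}$, put

$$\xi(r)=z(e_{(i,r)})-\mathbf 1[r=f]+\mathbf 1[r=f'].$$

By property 3 and the definition of a probe, $\xi$ has at most $\Delta h+2$ nonzero entries.

Let $v$ be a wire of block $i$ carrying a bit of one of the powers. A tour in $G$ contains $e_v$ exactly when its one link $e_{(i,r)}$ has $v(r)=1$. This is an identity, so $z(v)=\sum_rv(r)z(e_{(i,r)})$. With (5) we obtain $\sum_rv(r)\xi(r)=0$.

Suppose $\xi\ne0$. Divide it by the largest power of two that divides all its entries, and let $A$ be the nonempty set of words whose entries are then odd. Reducing modulo 2 gives, in the field,

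$$\sum_{r\in A}r^j=0\qquad(0\le j\le\Delta h+1).$$

Since $|A|\le\Delta h+2$, this contradicts the nonsingularity of the Vandermonde matrix. Thus $\xi=0$ for every $i$, which is (3). QED

## V. A Lower Bound on the Number of Probes

**Theorem 3:** Fix $\Delta\ge4$, $\sigma\ge1$ and $\tau>0$ with $\sigma+2\tau<2$. For all sufficiently large $n$ and every $\beta\ge5\log n$, there is a distribution on parameters with the following properties. The distances are positive integers of $O(\beta n^3)$ bits and satisfy the triangle inequality. Every search algorithm with at most $n^\sigma$ bits and at most $2^{n^\tau}$ probes outputs an optimal tour with probability at most $2^{-n^\tau}$.

We describe the distribution, prove two lemmas, and then complete the proof. Put

$$S=\lceil n^\sigma\rceil,\qquad P=\lfloor n^\tau\rfloor+1,\qquad m=80P,\qquad R=3S.$$

Since $2\tau<1$ and $\tau+\sigma/2<1$, Theorem 2 supplies a rigid graph $G$ on $n$ cities.

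Give the symbols independent random *levels* $\ell(a)\in\{0,\dots,P+1\}$, with

$$\Pr[\ell(a)>p\mid\ell(a)\ge p]=\begin{cases}2^{-40/k},&p<P,\\ 2^{-m/(2k)},&p=P.\end{cases}$$

A symbol has level $P+1$ with probability $2^{-m/k}$. Call a message $w$ *perfect* if every symbol of $\Gamma(w)$ has level $P+1$.

List vectors $g_0,\dots,g_L$ in the following four groups, in this order.

1. For $p=P,P-1,\dots,0$, and for each symbol $a$ in a fixed order, the unit vector of $e_a$ if $\ell(a)=p$, and the zero vector otherwise.
2. A fixed maximal linearly independent set of identities.
3. The indicator vector of the links outside $G$.
4. The all-ones vector.

Put $D=2^{2\beta}$ and $x=\sum_jD^jg_j$. Here $L\le n^3$, and $L$ does not depend on the levels. Each distance is within $2D^{L-1}$ of $D^L$, so the distances are positive and satisfy the triangle inequality.

Let $z$ be a probe, and let $j$ be the largest index with $g_j\cdot z\ne0$, if there is one. Then $1\le|g_j\cdot z|\le2^\beta$, and the earlier vectors contribute at most $n^2D^{j-1}<2^{-\beta-1}D^j$ in absolute value to $z\cdot x$. By (1),

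$$\mathrm{fl}(z\cdot x)=D^j\,(g_j\cdot z). \tag{6}$$

This has two consequences.

First, *if a perfect message exists, then every optimal tour lies in $G$ and has a perfect message.* To see this, let $s$ be a tour in $G$ with a perfect message, and apply (6) to $s'-s$. If the tour $s'$ leaves $G$, group 3 makes the answer positive. If $s'$ lies in $G$ and its message is not perfect, groups 2 to 4 contribute nothing, and group 1 makes the answer positive.

Second, the answer to $z$ is independent of the levels unless $z$ is orthogonal to groups 2 to 4. In that case $z$ is admissible, and we fix messages $w,w'$ satisfying (3), by a rule that ignores the levels. If $w=w'$, the answer is zero. If $w\ne w'$, we call $z$ *active*, with messages $w,w'$. Its *depth* is the lowest level in the symmetric difference $\Gamma(w)\,\triangle\,\Gamma(w')$, a set that is nonempty by (2). By (6), the answer is determined by $z$, its depth, and the symbols of the symmetric difference having that level.

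Thus a probe can tell level $p$ from higher levels only if its depth is at least $p$. We show that producing many deep probes requires the algorithm to repeat its work at the preceding depth.

Fix the random string $\omega$, so that the algorithm is deterministic, with $S$ bits and $T<2^P$ probes. For an interval $I$ of steps, let $U_p(I)$ be the set of messages of the active probes in $I$ whose depth is at least $p$.

**Lemma 5:** With probability at least $1-2^{-S}$ over the levels, the following holds for every $p<P$ and every interval $I$:

$$|U_{p+1}(I)|\ge S\quad\text{implies}\quad|U_p(I)|>2S.$$

**Proof:** As in the method of Borodin and Cook [10], we treat each possible starting state separately. Fix $p$, a step number and a state, and run the algorithm from there. Stop when it ends, or just before a probe that would make $U_p$ larger than $2S$. Below, $U_p$ and $U_{p+1}$ refer to this experiment.

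Condition on $\min(\ell(a),p)$ for all symbols $a$. This determines which active probes have depth at least $p$, and it determines the answers to all other probes. List the messages of $U_p$ as $w_1,\dots,w_J$ in order of appearance, breaking ties by a fixed rule. When $w_j$ is listed, reveal the levels on $\Gamma(w_j)$. The levels revealed suffice to answer the probes, so each $w_j$ is determined by what was known before it was listed.

A symbol of $\Gamma(w_j)$ is *new* if it belongs to no earlier $\Gamma(w_i)$. Call $j$ *lucky* if $w_j$ has at least $k/2$ new symbols and all its new symbols have level greater than $p$. Given the past, $j$ is lucky with probability at most $(2^{-40/k})^{k/2}=2^{-20}$. Since $J\le2S$, the probability of at least $S/4$ lucky indices is at most

$$2^{2S}\cdot2^{-20S/4}=2^{-3S}.$$

We claim that $|U_{p+1}|\ge S$ forces at least $S/4$ lucky indices. Group the messages $w\in U_{p+1}$ into classes according to the set

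$$\{a\in\Gamma(w):\ell(a)\le p\}.$$

The two messages of a probe of depth at least $p+1$ lie in the same class, so every class has at least two members. Any member other than the first listed has no new symbol of level at most $p$. There are at least $S/2$ such members.

By (2), the total number of new symbols is at least $\frac{15}{16}kJ$. Hence at most $J/8\le S/4$ messages have fewer than $k/2$ new symbols. This proves the claim.

There are at most $PT2^S\le2^{2S}$ experiments. With probability at least $1-2^{-S}$, all of them therefore have $|U_{p+1}|<S$. An interval $I$ of the actual run with $|U_p(I)|\le2S$ is an initial part of one of these experiments, and the lemma follows. QED

When the conclusion of Lemma 5 holds,

$$|U_p(I)|\ge S\quad\text{implies}\quad|I|\ge2^p\qquad(0\le p\le P). \tag{7}$$

This is clear for $p=0$. Suppose it holds for some $p<P$, and let $|U_{p+1}(I)|\ge S$. Then $|U_p(I)|\ge2S+1$. The shortest initial part $I_1$ of $I$ with $|U_p(I_1)|\ge S$ has $|U_p(I_1)|\le S+1$, since a probe has only two messages. The remaining part $I_2$ therefore has $|U_p(I_2)|\ge S$. Both parts have length at least $2^p$, which proves (7) by induction.

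From now on, $U_P$ refers to the whole run. Since $T<2^P$, we conclude that

$$\Pr\bigl[\,|U_P|\ge S\,\bigr]\le2^{-S}. \tag{8}$$

The next lemma uses the list-recovery argument found in Yamakawa and Zhandry [11].

**Lemma 6:** The probability that $|U_P|<S$ and the output is a tour in $G$ with a perfect message is at most $3S\,2^{-m/4}$.

**Proof:** Condition on $\min(\ell(a),P)$ for all $a$, and run the algorithm. Abandon the run just before $|U_P|$ would reach $S$. Whenever a message enters $U_P$, reveal the levels of its symbols one at a time. At the end, if the output lies in $G$, do the same for its message. At most $Sk$ symbols are revealed.

Call a message *half seen* once $k/2$ of its symbols have been revealed. If a set $U$ of $3S$ messages were half seen, then

$$|\Gamma(U)|\le Sk+3Sk/2<\tfrac{15}{16}\cdot3Sk,$$

contrary to (2). So fewer than $3S$ messages ever become half seen. Order them by the time at which they do so, breaking ties by a fixed rule.

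At the moment when the $j$th becomes half seen, exactly $k/2$ of its symbols are unrevealed. Given everything revealed so far, it is perfect with probability at most $(2^{-m/(2k)})^{k/2}=2^{-m/4}$. In the event of the lemma, the message of the output is one of these messages. Summing over $j$ gives the bound. QED

**Proof of Theorem 3:** Let $Z$ be the number of perfect messages. Then $\mathbb EZ=2^m2^{-m}=1$. By (2), two distinct messages have at least $15k/8$ symbols between them. Hence

$$\mathbb EZ^2\le1+2^{2m}2^{-15m/8}=1+2^{m/8},\qquad \Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge2^{-m/8-1}.$$

The distribution of the theorem is that of $x$ conditioned on $Z>0$. Under this condition, an optimal output lies in $G$ and has a perfect message. By (8) and Lemma 6, the conditional probability of an optimal output is at most

$$\bigl(2^{-S}+3S\,2^{-m/4}\bigr)\,2^{m/8+1}\le8S\,2^{-10P}\le2^{-n^\tau}$$

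for large $n$. This holds for every $\omega$, and so also on average. QED

For any polynomial precision $\beta$, Theorems 1 and 3 apply to the same instances and place the threshold at $n^{2\pm o(1)}$ bits. In particular, neighborhood search with restarts needs $2^{n^{1/2-o(1)}}$ probes in the worst case, however its neighborhoods and starting tours are chosen.

We have not determined whether that exponent can be raised from $1/2$ to 1. Nor have we located the threshold for algorithms that see only the signs of the answers. Theorem 3 applies to them, but Theorem 1 does not, and storing all the comparisons of [6] takes $O(n^3\log^3n)$ bits.

## Appendix: The Construction of the Code and the Graph

**Proof of Lemma 2:** We use the following result of Guruswami, Umans and Vadhan [12, Theorem 3.3]. Let $M$ be an irreducible polynomial of degree $\nu$ over $\mathbb F_q$, and let $g\ge2$ and $r\ge1$ be integers. For a polynomial $F$ of degree less than $\nu$ and a point $y\in\mathbb F_q$, put

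$$\phi_y(F)=\bigl((F^{g^j}\bmod M)(y)\bigr)_{0\le j<r}.$$

Then every set $U$ of at most $g^r$ such polynomials satisfies

$$\sum_{y\in\mathbb F_q}|\phi_y(U)|\ge\bigl(q-(\nu-1)(g-1)r\bigr)|U|.$$

We take $r=\lceil\log_gR\rceil$, and let $q$ be the least power of two with $q\ge32\nu gr$. The right side is then at least $\frac{31}{32}q|U|$. We read strings of $\nu$ bits as polynomials with coefficients 0 and 1, and compose two such codes, as is usual for lossless condensers [16].

The first has $\nu=m$ and $g=2$. It gives $q_1=O(m\log n)$ functions $\phi_y$, whose values have $\nu_2=O(\log^2n)$ bits.

The second has $\nu=\nu_2$ and $g=2^{\lceil\sqrt{\log n}\rceil}$, so that $r=O(\sqrt{\log n})$. It gives $q_2=g(\log n)^{O(1)}$ functions $\psi_{y'}$. Their range has size

$$q_2^r\le gR\,(\log n)^{O(\sqrt{\log n})}=R\,n^{o(1)}.$$

Pad their values to even length. Let the $f_i$ be the $k=q_1q_2$ compositions $\psi_{y'}\circ\phi_y$. Applying the inequality twice gives (2), since $(31/32)^2>15/16$.

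The first code requires $O(\log n)$ squarings modulo a fixed polynomial and $O(\log n)$ evaluations of a polynomial at all $q_1$ points. Fast polynomial arithmetic [17, Chapters 8–10] does this with $q_1(\log n)^{O(1)}$ gates. Each of the $k$ values of the second code takes a further $(\log n)^{O(1)}$ gates. QED

**Proof of Lemma 3:** We add one feature to the textbook reduction from satisfiability [18]. Express the circuit as a formula with one variable per wire and at most four clauses, of at most three literals each, per gate. Its satisfying assignments are the evaluations of the circuit.

We first build a directed graph. It has a *test node* for every clause. It also has a test node for every row or column wire $v$, which we treat as a clause with the single literal $\neg v$, although it is not part of the formula. Arrange *hubs* in a cycle, with one section between consecutive hubs. There is a section for every wire and a section for every index $i$.

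The section of a wire $v$ is a chain, with arcs in both directions between consecutive nodes. From left to right it has an end node and a separator, then two ports and another separator for each occurrence of $v$ in a test node, and finally a second end node. Arcs lead from the preceding hub to both ends, and from both ends to the following hub. For a positive occurrence, arcs lead from the left port to the test node and from there to the right port. For a negative occurrence, these two arcs are reversed.

The section of an index $i$ consists only of arcs. They lead from the preceding hub to the test nodes of the $h$ row wires of $i$, from each of these to the test node of each column wire of $i$, and from each of the latter to the following hub.

Consider a Hamiltonian circuit. A separator has only two neighbors, so it is adjacent to both on the circuit. Consequently, two paired ports are either consecutive on the circuit, or are the predecessor and successor of their test node. We call the second case a *detour*. Each chain is therefore traversed from end to end, between its two hubs. Set $v=1$ if its chain is traversed from left to right. A detour can occur only at a true literal.

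A test node that is not on a detour uses only arcs of the section of an index $i$. It is then the one row node or the one column node on the path between the hubs of that section. So every clause of the formula is visited by a detour, and the assignment is the evaluation of the circuit on some message $w$. The test nodes of the true row wire and the true column wire of $i$ cannot be on detours. The circuit therefore uses the arc between them, and no other row-to-column arc of that section.

Conversely, given $w$, traverse the chains according to the wire values, use these row-to-column arcs, and visit every other test node by one detour. This gives a Hamiltonian circuit.

Finally, replace each node by a path of three cities. Replace each arc by a link from the last city of its tail to the first city of its head. Tours in the resulting graph correspond to the directed Hamiltonian circuits. There are $O(N)$ cities, and lengthening one of the paths brings their number to $n$.

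Let $e_v$ be the link of the arc from the preceding hub to the left end of the chain of $v$. Let $e_{(i,u)}$ be the link of the row-to-column arc named by the two halves of $u$. Properties 1 and 2 have been shown. For property 3, take the last cities of the $h$ row nodes of $i$. QED
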